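# A SHORT PROOF OF THE SHARP LEE–VALIANT BOUND UNDER ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Lee–Valiant estimator attains the Gaussian deviation constant $\sqrt2$ without knowing the variance. Anonymous (2026) extends this guarantee to adapted observations with bounded cumulative conditional variance. We give a short, self-contained proof of that theorem, for the same estimator and under the same assumptions. The key pointwise inequality follows from the concavity of $y\mapsto y^s$ for $0\le s\le1$. One integral per tail then handles both the data-dependent calibration and the data-dependent pilot. The proof needs no imported Lee–Valiant lemma, no mesh of calibration values, and no sensitivity analysis of the estimator. With $k$ observations, failure probability $\alpha$ and $\ell=\log(2/\alpha)$, it also improves the relative remainder from $O(\log\ell/\ell+\sqrt{\ell/k})$ to $O(\log\ell/\ell+\ell/k)$. We include complete proofs of the accompanying fixed-mass and fitted-surrogate bounds.

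## 1 INTRODUCTION

Estimating a benchmark score from adaptively chosen questions produces dependent observations that can be very large. The ASA-LV estimator of Anonymous (2026), which we call the source paper, aggregates them by the rule of Lee & Valiant (2022). The source paper proves two theorems. Theorem 1 treats a fixed calibration mass by standard concentration for bounded martingales. Theorem 2 gives the sharp constant $\sqrt2$ under a variance assumption alone. It carries the mathematical difficulty and is our main target.

The obstacle is that the estimator takes both its center and its truncation scale from the data it averages. The existing proof first places the center at the true mean. It imports a four-variable inequality, Lemma 7 of Lee & Valiant (2022), stated for a scale parameter in $[0.05,55.5]$. It covers that interval by a mesh, interpolates between mesh points, and treats the two exterior ranges separately. It then restores the actual center by differentiating the estimator on each calibration branch and proving continuity across branches.

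Our proof replaces these steps with three observations. First, a tangent-line bound gives a suitable pointwise inequality at every scale. Second, this inequality bounds the estimator by a product $\prod_t(1+\theta Y_t)$ that is log-concave in one parameter $\theta$, so a single integral controls all values of $\theta$. Third, moving the center only changes $\theta$ and adds a quadratic term. We can therefore analyze the estimator directly at its actual pilot.

## 2 RELATED WORK

Catoni (2012) obtains the sharp constant for known variance by bounding an influence function by the logarithm of a quadratic. Wang & Ramdas (2023) develop martingale versions, and van Parys & Zwart (2026) derive such envelopes by convex duality when the moment bound is known. Lee & Valiant (2022) remove the need to know the variance for independent and identically distributed (iid) data, and Lee et al. (2025) prove further properties of their estimator. Rubtsov (2026) obtains the sharp limit for a different estimator on iid data, along with finite-sample constants based on scale ranges and computer-verified inequalities.

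The closest arguments are those of Lee & Valiant (2022) and the source paper. We keep Lee and Valiant's idea of bounding a linear combination of the truncated observation and its deletion weight by a log-quadratic. Our Lemma 2 plays the role of their Lemma 7, with different coefficients and a different proof. Like them, we hold the coefficients fixed once the truncation is strong enough.

The other tools are classical. The function $\varphi$ in Appendix A and the bound $(3-x)\varphi(x)\le3/2$ come from the usual proofs of Bernstein-type inequalities (Bennett, 1962; Freedman, 1975). The pilot bound is the usual median-of-means argument (Lugosi & Mendelson, 2019) with predictable stopping. Integrating over a parameter is the method of mixtures (Robbins, 1970). Comparing a mixture with its best parameter is familiar from universal portfolios (Cover, 1991; Blum & Kalai, 1999). Agrawal et al. (2021) use this comparison under heavy tails, at a cost logarithmic in the sample size. Here concavity along the segment to $\theta=0$ gives a cost independent of $k$.

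Our contributions are the derivation of Lemma 2 and its combination with the mixture, including the absorption of the pilot into the mixture parameter.

## 3 PROBLEM FORMULATION

We use the setting of the source paper. Fixed answers $y_1,\dots,y_n\in\{0,1\}$ have mean $\mu$. A filtration $(\mathcal H_t)_{t=0}^k$ records the history, and all probabilities are conditional on $\mathcal H_0$.

At round $t$, the eligible set $U_t$ consists of all questions when sampling with replacement (WR), and of the unqueried questions when sampling without replacement (WOR). The index $I_t$ is drawn from an $\mathcal H_{t-1}$-measurable distribution $Q_t$ on $U_t$. For a fixed $\tau\in(0,1]$, this distribution satisfies $Q_t(i)\ge\tau/n$ for all $i\in U_t$.

Theorem 2 concerns general adapted sequences and uses only the filtration from this section.

## 4 THE ASA-LV ESTIMATOR

**Surrogate-augmented contributions.** A predictor $f\in[0,1]^n$ gives the contributions

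$$Z_t(f)=B_t(f)+\frac{y_{I_t}-f(I_t)}{nQ_t(I_t)},\qquad B_t(f)=\frac1n\Big[\sum_{i\notin U_t}y_i+\sum_{i\in U_t}f(i)\Big].\tag{1}$$

ASA-LV aggregates $Z(F)=(Z_t(F))_{t\le k}$, where the final predictor $F$ may depend on all queried answers.

**Lee–Valiant aggregation.** Given $z\in\mathbb R^k$, a center $p$ and a mass $0\le c<k$, put

$$T_c(z,p)=p+\frac1k\sum_{t=1}^k(z_t-p)(1-d_t),\qquad d_t=\min\{\gamma(z_t-p)^2,1\},\tag{2}$$

where $\gamma\ge0$ solves $\sum_td_t=c$. When there is no solution, the *fallback* takes $d_t=\mathbf 1\{z_t\ne p\}$. The fallback weights sum to less than $c$, and they have the form in Eq. (2) for every sufficiently large $\gamma$.

The *$b$-block pilot* splits $z$ into $b$ consecutive blocks, fixed in advance, with lengths differing by at most one. It returns the median of the block means, taken as the midpoint of the central pair for even $b$. Both the pilot and $T_c$ commute with invertible affine maps of the line, including reflection.

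## 5 THEORETICAL GUARANTEES

We keep the numbering of the source paper. Whenever a fitted predictor appears, $F$ lies in a class $\mathcal F\subset[0,1]^n$, and $\mathcal G\subset\mathcal F$ is a sup-norm $\epsilon$-net of size $j$. Both sets are fixed before querying and may depend on $k$. We write $G_F$ for a net point nearest to $F$, and $V_g=\sum_t\operatorname{Var}(Z_t(g)\mid\mathcal H_{t-1})$ for fixed $g$.

**Theorem 1** (Anonymous, 2026). *Let $\alpha\in(0,1)$, $0\le c<k$ and $Z=Z(F)$. Form $T_c(Z,P)$ with any random center $P\in[\min_tZ_t,\max_tZ_t]$ and any random $\gamma\ge0$ for which $\sum_td_t\le c$. Put*

$$m=1+\lceil\log_2\max(1,k/\tau)\rceil,\qquad \ell=\log\frac{2m(j+1)}{\alpha},\qquad \ell_0=\log\frac{2(j+1)}{\alpha},$$

*and let $r_\tau=2/\tau$ for WR and $r_\tau=1+2/\tau$ for WOR. Then $V_g\le k/\tau$ for all $g\in\mathcal G$, and each of the following holds with probability at least $1-\alpha$:*

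$$|T_c(Z,P)-\mu|\le\frac{2\sqrt{\max(V_{G_F},1)\ell}}{k}+\frac{4\ell}{3\tau k}+\Big(1+\frac1\tau\Big)\epsilon+\frac{cr_\tau}{k},\tag{3}$$

$$|T_c(Z,P)-\mu|\le2\sqrt{\frac{\ell_0}{\tau k}}+\frac{4\ell_0}{3\tau k}+\Big(1+\frac1\tau\Big)\epsilon+\frac{cr_\tau}{k}.\tag{4}$$

Appendix B proves this for completeness. It follows the source paper's strategy, with the concentration step derived directly, and we claim no new idea there. The next result is the one whose proof we simplify.

**Theorem 2** (Anonymous, 2026, with a sharper remainder). *Suppose that an adapted sequence $W=(W_1,\dots,W_k)$ and a deterministic $\sigma\ge0$ satisfy, almost surely,*

$$\mathbb E[W_t\mid\mathcal H_{t-1}]=\mu\quad\text{for all }t,\qquad\sum_{t=1}^k\operatorname{Var}(W_t\mid\mathcal H_{t-1})\le k\sigma^2.$$

*For $\alpha=\alpha_k\in(0,1)$, set $\ell=\log(2/\alpha)$, $c=\ell/3$ and $b=\lceil\ell\rceil$, and assume $b\le k$. Let $P_W$ be the $b$-block pilot. If $\ell\to\infty$ and $\ell/k\to0$, there is a deterministic sequence $\eta_k\to0$, the same for all such processes, with*

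$$\Pr\Big\{|T_c(W,P_W)-\mu|\le(1+\eta_k)\,\sigma\sqrt{2\ell/k}\Big\}\ge1-\alpha.\tag{5}$$

*One can take $\eta_k=O(\log\ell/\ell+\ell/k)$, with an absolute implied constant.*

The whole proof consists of Appendices A and C.1–C.3.

**Why the mass is $\ell/3$.** Let $\varphi(x)=(e^x-1-x)/x^2$. In units where the target error is $2\ell$, the proof bounds the error by

$$\ell+2\varphi(a)(\ell-ac)$$

plus lower-order terms, where the real number $a$ is determined by the calibration. At $a=0$ this expression equals $2\ell$, and its derivative there is $\ell/3-c$. It can therefore stay at most $2\ell$ only if $c=\ell/3$. For that mass, the required bound is exactly the Bernstein estimate $(3-a)\varphi(a)\le3/2$.

The source paper's extension to fitted surrogates also follows.

**Corollary 1.** *Suppose that $V_g\le k\sigma_g^2$ almost surely for each $g\in\mathcal G$, with deterministic $\sigma_g\ge0$. Set $\ell=\log(2j/\alpha)$, $c=\ell/3$ and $b=\lceil\ell\rceil\le k$, and let $P_F$ be the $b$-block pilot of $Z(F)$. If $\ell\to\infty$ and $\ell/k\to0$, then with probability at least $1-\alpha$,*

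$$|T_c(Z(F),P_F)-\mu|\le(1+\eta_k)\sigma_{G_F}\sqrt{2\ell/k}+\big(1+8\sqrt{c/k}\big)(1+1/\tau)\epsilon.$$

Appendix C.4 derives this from an algebraic stability bound, which Theorem 2 itself does not use.

## 6 DISCUSSION AND LIMITATIONS

The variance assumption enters the proof of Theorem 2 only through Chebyshev's inequality on blocks and the expectation of one product. Taking iid observations gives a short proof of the upper bound of Lee & Valiant (2022), with the present choice of $c$ and $b$.

We have not optimized constants. The explicit remainder in Appendix C.3 requires $\ell\ge9$ and $k\ge4000b$, and it is too large to be useful at small budgets. It does not supersede the source paper's auxiliary finite-sample radius, its Eq. (9), at every sample size. All statements assume exact arithmetic.

## A THE EXPONENTIAL REMAINDER

Taylor's formula gives

$$e^x=1+x+x^2\varphi(x),\qquad\varphi(x)=\int_0^1(1-s)e^{sx}\,ds.$$

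The integral shows that $\varphi(0)=1/2$ and $0<\varphi'\le\varphi$. For all real $x$ and all $\zeta\ge0$,

$$\varphi(x+\zeta)\le e^\zeta\varphi(x),\qquad(3-x)\varphi(x)\le\tfrac32.\tag{6}$$

The first bound is immediate from the integral. For the second, the function $(3-x)(e^x-1-x)-3x^2/2$ and its derivative vanish at zero. Its second derivative is $(1-x)e^x-1\le0$, so the function is nonpositive. Divide by $x^2$, noting that equality holds in the second bound at $x=0$.

## B PROOF OF THEOREM 1

**A fixed predictor.** Fix $g\in\mathcal G$. The residual term in Eq. (1) has absolute value at most $1/\tau$, conditional mean $\mu-B_t(g)$, and conditional second moment at most $\sum_{i\in U_t}1/(n^2Q_t(i))\le1/\tau$. Hence $X_t=Z_t(g)-\mu$ are martingale differences with $|X_t|\le2/\tau$, and $V_g\le k/\tau$.

For $s>0$, let $\lambda=(s+2/(3\tau))^{-1}$. Then $1-\lambda|X_t|/3\ge\lambda s$, so Eq. (6) gives

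$$e^{\pm\lambda X_t}\le1\pm\lambda X_t+\lambda X_t^2/(2s).$$

By successive conditioning, $\exp\{\lambda(\pm\sum_tX_t-V_g/(2s))\}$ has mean at most one. Given $v,x>0$, take $s=\sqrt{v/(2x)}$. Markov's inequality yields

$$\Pr\Big\{\Big|\sum_tX_t\Big|>\sqrt{2vx}+\frac{2x}{3\tau},\ V_g\le v\Big\}\le2e^{-x}.$$

For Eq. (3), take $x=\ell$ and a union bound over $g\in\mathcal G$ and $v\in\{1,2,4,\dots,2^{m-1}\}$. The least such $v\ge V_g$ is at most $2\max(V_g,1)$. For Eq. (4), take $x=\ell_0$, $v=k/\tau$ and a union bound over $g$. In each case, with probability at least $1-\alpha$, the first two terms of the claimed bound dominate $|k^{-1}\sum_tZ_t(G_F)-\mu|$.

**Conclusion of Theorem 1.** On every trajectory, Eq. (1) gives

$$|Z_t(F)-Z_t(G_F)|\le(1+1/\tau)\epsilon,\tag{7}$$

which accounts for the third term. The baseline $B_t(F)$ lies in $[0,1]$ and is constant in $t$ under WR, so the range of $Z$ is at most $r_\tau$. The difference between $T_c(Z,P)$ and the mean of $Z$ is therefore at most $k^{-1}\sum_t|Z_t-P|d_t\le cr_\tau/k$ in absolute value. ∎

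## C PROOF OF THEOREM 2

We bound the pilot, prove a pointwise inequality valid for every calibration, and sum that inequality on an event supplied by one integral.

### C.1 Setup and pilot concentration

If $\sigma=0$, all observations equal $\mu$ almost surely, and so does the estimator. Otherwise set

$$X_t=\frac{W_t-\mu}{\sigma}\sqrt{\frac{2\ell}{k}},\qquad v_t=\mathbb E[X_t^2\mid\mathcal H_{t-1}],\qquad\rho=\frac{200b}{k}.$$

The $X_t$ are martingale differences with $\sum_tv_t\le2\ell$. Let $p$ be their $b$-block pilot, and let $T=T_c(X,p)$. By affine equivariance, the event in Eq. (5) is $\{k|T|\le2\ell(1+\eta_k)\}$.

We assume $\ell\ge9$ and $\rho\le1/20$, which excludes only finitely many $k$. For those $k$, a sufficiently large deterministic $\eta_k$ works. Indeed, $T$ is a convex combination of the $X_t$, so $\mathbb ET^2\le\sum_t\mathbb EX_t^2\le2\ell$, and Chebyshev's inequality applies.

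**Lemma 1** (Pilot). $\Pr\{|p|>\rho\}\le\alpha/2$.

*Proof.* Let $S_i$ and $V_i$ be the sums of $X_t$ and $v_t$ over block $i$, and let $E_i=\{|S_i|>100,\ V_i\le8\}$. Stop the block sum just before its accumulated $v_t$ would exceed $8$. This rule is predictable. Given the history before the block, the stopped sum thus has second moment at most $8$, and it equals $S_i$ when $V_i\le8$. So $E_i$ has conditional probability at most $8/100^2<(2e)^{-4}$.

Each block has length at least $k/(2b)$. If $|p|>\rho$, at least $b/2$ blocks therefore have $|S_i|>100$. At most $b/4$ blocks have $V_i>8$, since $\sum_iV_i\le2b$. Hence at least $b/4$ of the events $E_i$ occur. Successive conditioning and a union bound over sets of blocks bound the probability of this by $2^b\{(2e)^{-4}\}^{b/4}=e^{-b}\le\alpha/2$. ∎

### C.2 A pointwise inequality for every calibration

Write $h(u)=u+u^2/2$.

**Lemma 2** (Tangent bound). *For every $\gamma>0$ there is $a>-5/3$ such that $\theta=1/(2\varphi(a))$ is less than $5/3$ and*

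$$\theta u(1-d)+ad\le\log\{1+\theta h(u)\}\qquad\text{for all }u\in\mathbb R,\text{ where }d=\min(\gamma u^2,1).\tag{8}$$

*For all sufficiently large $\gamma$, one can take $a<0$.*

*Proof.* **The tangent line.** For real $a$ and $x$, define

$$A(x)=1+x+\varphi(a)x^2,\qquad L(d)=(1-d)e^x+de^a.$$

Concavity gives $y^s\le1+s(y-1)$ for $y>0$ and $0\le s\le1$. Put $y=e^{x-a}$, multiply by $(1-s)e^{sa}$, and integrate over $s$ to get

$$\varphi(x)\le\varphi(a)+e^{-a}\varphi'(a)(e^x-e^a).$$

Multiplying by $x^2$, adding $1+x$ and rearranging gives

$$L(D)\le A(x),\qquad\text{where }D=e^{-a}\varphi'(a)x^2.\tag{9}$$

Now take $x=\theta u$ with $\theta=1/(2\varphi(a))$. Then

$$A(x)=1+\theta h(u),\qquad D=\gamma_au^2,\qquad\text{where }\gamma_a=\frac{e^{-a}\varphi'(a)}{4\varphi(a)^2}.$$

By convexity of the exponential, the left side of Eq. (8) is at most $\log L(d)$. It remains to choose $a$ so that $L(d)\le A(x)$.

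**The choice of $a$.** We have $A(a)=e^a$ and

$$A'(a)=1+2a\varphi(a)=2\int_0^1e^{sa}\,ds-1.$$

This expression increases with $a$. It is positive at $0$, and it is negative at $-5/3$ because $e^{5/3}<6$. Let $a_*\in(-5/3,0)$ be its zero. For $a\ge a_*$, we have $A'(a)\ge0$ and $\theta\le1/(2\varphi(a_*))=-a_*<5/3$.

The function $a\mapsto\gamma_a$ is continuous, and $\gamma_a\le e^{-a}/(4\varphi(a))\to0$ as $a\to\infty$. If $\gamma\le\gamma_{a_*}$, choose $a\ge a_*$ with $\gamma_a=\gamma$. Otherwise choose $a=a_*<0$. In both cases $\gamma\ge\gamma_a$.

**Replacing $D$ by $d$.** Suppose $x\ge a$. Since $A$ is convex and $A'(a)\ge0$, we have $L(1)=e^a\le A(x)$. Here $L$ is nonincreasing and $d\ge\min(D,1)$, so $L(d)\le\max\{L(D),L(1)\}\le A(x)$.

Suppose $x<a$, so that $L$ is increasing. If $\gamma=\gamma_a$, then $d\le D$ and $L(d)\le L(D)\le A(x)$. Otherwise $a=a_*$ minimizes $A$, and $L(d)\le L(1)=A(a)\le A(x)$. ∎

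### C.3 One integral for the calibration and the pilot

Set

$$Y_t=X_t+\frac{X_t^2}{2(1-\rho)}.$$

Then $Y_t\ge-(1-\rho)/2$, so $1+\theta Y_t>0$ for $0\le\theta\le2$.

**Lemma 3** (Mixture). *With probability at least $1-\alpha/4$, simultaneously for all $\theta\in(0,2]$,*

$$\sum_t\log(1+\theta Y_t)\le\frac{\theta\ell}{1-\rho}+\ell+2\log\frac{14\ell}{\theta}.\tag{10}$$

*Proof.* Let $M(\theta)=e^{-\theta\ell/(1-\rho)}\prod_t(1+\theta Y_t)$. The conditional means $\nu_t=v_t/(2(1-\rho))$ of the $Y_t$ sum to at most $\ell/(1-\rho)$. Each factor $(1+\theta Y_t)e^{-\theta\nu_t}$ has conditional mean at most one, so $\mathbb EM(\theta)\le1$. By Tonelli's theorem and Markov's inequality,

$$\int_0^2M(\theta)\,d\theta\le4e^\ell$$

except with probability at most $e^{-\ell}/2=\alpha/4$.

On this event, fix any $\theta\in(0,2]$. If $M(\theta)<1$, Eq. (10) is immediate. Otherwise, since $\log M$ is concave and vanishes at zero, $M\ge M(\theta)^{\ell/(\ell+1)}$ on the interval $[\theta\ell/(\ell+1),\theta]$. That interval has length $\theta/(\ell+1)$. Therefore

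$$\log M(\theta)\le\Big(1+\frac1\ell\Big)\Big(\ell+\log\frac{4(\ell+1)}{\theta}\Big)\le\ell+1+2\log\frac{8\ell}{\theta}\le\ell+2\log\frac{14\ell}{\theta}.\qquad∎$$

**Absorbing the pilot.** Fix an outcome on which $|p|\le\rho$ and Eq. (10) holds. The argument on this outcome is deterministic.

Apply Lemma 2 to the realized $\gamma$, obtaining $a$ and $\theta$. In the fallback case, take $\gamma$ large enough that $a<0$. Then $a\sum_td_t\ge ac$ in both cases, and summing Eq. (8) at $u=X_t-p$ gives

$$\theta k(T-p)+ac\le\sum_t\log\{1+\theta h(X_t-p)\}.\tag{11}$$

Since $1-p\ge1-\rho$,

$$h(X_t-p)=h(-p)+(1-p)X_t+X_t^2/2\le h(-p)+(1-p)Y_t.$$

Also $1-2\rho\le1+\theta h(-p)\le(1+\rho)^2$, because $\theta<2$. It follows that

$$1+\theta h(X_t-p)\le\{1+\theta h(-p)\}(1+\theta'Y_t),\qquad\theta'=\frac{\theta(1-p)}{1+\theta h(-p)}.\tag{12}$$

For $\rho\le1/20$, the same bounds give

$$\frac12\le\frac{\theta'}{\theta}\le\frac{1+\rho}{1-2\rho}\le\min\Big\{\frac76,\ (1-\rho)(1+5\rho)\Big\}.$$

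In particular $0<\theta'<35/18<2$, so Eq. (10) applies at $\theta'$.

Insert Eq. (12) into Eq. (11), and use Eq. (10) together with $\log\{1+\theta h(-p)\}\le\theta(-p+p^2/2)$. The terms $-\theta kp$ cancel. Dividing by $\theta=1/(2\varphi(a))$ and using $\ell=3c$ leaves

$$kT\le\frac{k\rho^2}{2}+(1+5\rho)\ell+2\varphi(a)\Big[(3-a)c+2\log\frac{28\ell}{\theta}\Big].\tag{13}$$

**Conclusion of Theorem 2.** Since $a>-2$, Eq. (6) gives $1/\theta\le2e^{a+2}\varphi(-2)\le e^{a+2}$. The bracket in Eq. (13) is thus at most

$$(c-2)(3-a+\zeta),\qquad\text{where }\zeta=\frac{10+2\log(28\ell)}{c-2}=O\Big(\frac{\log\ell}{\ell}\Big).$$

If $3-a+\zeta\ge0$, the two bounds in Eq. (6) give

$$2\varphi(a)(3-a+\zeta)\le2e^\zeta\varphi(a-\zeta)\{3-(a-\zeta)\}\le3e^\zeta.$$

Otherwise the left side is negative. In either case, the last term of Eq. (13) is at most $3(c-2)e^\zeta\le\ell e^\zeta$. Finally, $k\rho^2/2=100b\rho\le115\ell\rho$, because $b\le10\ell/9$. Hence

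$$kT\le2\ell(1+\eta_k),\qquad\eta_k=\frac{e^\zeta-1}{2}+60\rho=O\Big(\frac{\log\ell}{\ell}+\frac\ell k\Big).$$

Applying Lemma 3 to $-X$ gives the same bound for $-kT$, using the same pilot event. The total failure probability is at most $\alpha/2+\alpha/4+\alpha/4=\alpha$. Since $\eta_k$ depends only on $k$ and $\alpha$, this proves Eq. (5) with the stated uniformity. ∎

### C.4 Extension to fitted surrogates

**Lemma 4** (Stability). *Let $0<c<k$. If $\|z-z'\|_\infty\le\Delta$ and $|p-p'|\le\Delta$, then*

$$|T_c(z,p)-T_c(z',p')|\le\big(1+8\sqrt{c/k}\big)\Delta.$$

*Proof.* Call the outputs $T$ and $T'$. If both use the fallback, they equal $p$ and $p'$, and the claim holds. Otherwise, representing a fallback by a sufficiently large calibration parameter, label the inputs so that $(z,p)$ is exactly calibrated and $\gamma\le\gamma'$. Rescale both inputs so that $\gamma=1$.

Put $u_t=z_t-p$ and $u_t'=z_t'-p'$, and let $x_t$ and $x_t'$ be their projections onto $[-1,1]$. Then $|x_t-x_t'|\le2\Delta$ and $\sum_tx_t^2=c$. We compare both outputs with an intermediate value $S$:

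$$T=p+\frac1k\sum_t(x_t-x_t^3),\qquad S:=p'+\frac1k\sum_t(x_t'-x_t'^3).$$

First, $k(S-T')=\sum_tu_t'(d_t'-x_t'^2)$. Each factor $d_t'-x_t'^2$ is nonnegative, and it vanishes when $|u_t'|\ge1$. Since $\sum_td_t'\le c$,

$$k|S-T'|\le\sum_t(x_t^2-x_t'^2)\le\sum_t2x_t(x_t-x_t')\le4\Delta\sum_t|x_t|.$$

Second, write $x_t'-x_t=\omega_t(u_t'-u_t)$ with $\omega_t\in[0,1]$, and set

$$q_t=\omega_t(1-x_t^2-x_tx_t'-x_t'^2)\in[-2|x_t|,1].$$

Then $|q_t|+|1-q_t|\le1+4|x_t|$, and so

$$k|S-T|=\Big|\sum_t\{q_t(z_t'-z_t)+(1-q_t)(p'-p)\}\Big|\le\Delta\Big(k+4\sum_t|x_t|\Big).$$

Add the two bounds and use $\sum_t|x_t|\le\sqrt{kc}$. ∎

**Conclusion of Corollary 1.** By Appendix B, each fixed $g\in\mathcal G$ gives contributions with conditional mean $\mu$. Apply Theorem 2 to each $Z(g)$ at failure probability $\alpha/j$. With probability at least $1-\alpha$, all $j$ bounds hold, including the one at $G_F$.

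By Eq. (7), $Z(F)$ and $Z(G_F)$ differ coordinatewise by at most $\Delta=(1+1/\tau)\epsilon$. Their block means, and hence their pilots, also differ by at most $\Delta$. Lemma 4 completes the proof. ∎
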